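# ρUCT Can Need a Tower of Simulations to Improve on 1-ply Rollout Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MC-AIXI agent of Veness et al. plans with ρUCT, a tree search that converges to the expectimax value, whereas 1-ply rollout planning need not. We prove lower bounds on the search effort needed before this advantage appears. Consider any finite MDP that is irreducible and aperiodic under random play and whose 1-ply action leads by a uniform gap. Append a large but fixed number of irrelevant, slightly biased coin flips to each percept. For large horizons $m$, with high probability, ρUCT with uniform rollouts then returns the 1-ply action at every budget from $m^3$ to $\exp\exp(\Omega(m))$. For one such MDP, with two states and three actions, we show that the budget needed to settle on the optimal action is a tower of exponentials of height $m/3+O(1)$. This environment does not depend on $m$, and a search of horizon one solves it.

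**Keywords.** Monte-Carlo Tree Search; UCT; Rollout Planning; Lower Bounds; AIXI Approximation.

## 1 Introduction

MC-AIXI(FAC-CTW) [1] combines a Bayesian environment model with the planner ρUCT. This paper studies the limits of the planner when the model is exact.

**Tree Search and Rollouts.** A 1-ply rollout planner scores each action by the average return of random continuations. ρUCT also grows a search tree, which makes it consistent. Veness et al. compared the two, found similar performance on six of eight domains, and attributed this to their choice of domains. We ask how much search the tree needs before it changes the decision.

**Main Results.** Known tower lower bounds for UCT use a different environment for each search depth [4, 5]. An agent designer faces one environment and chooses a horizon $m$. We therefore fix the environment and let only $m$ grow.

Our environments are finite MDPs whose percepts carry $L$ irrelevant biased bits. Here $L$ is a sufficiently large constant, depending on the MDP and the exploration constant. Rollouts are uniform. Both results hold with probability at least $1-1/m$ for large $m$.

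1. Suppose random play is irreducible and aperiodic, and the 1-ply action leads by a gap that is uniform over horizons. Then ρUCT recommends that action at every budget between $m^3$ and $\exp\exp(cLm)$, for a constant $c>0$ (Theorem 1). Exhaustive expectimax costs only $\exp(O(Lm))$.
2. In one two-state MDP, where a single action always pays the maximal reward, ρUCT recommends a suboptimal action from budget $m^3$ up to a tower of height $m/3-O(1)$. It recommends the optimal action beyond a tower of height $m/3+O(1)$ (Theorem 2).

**Why the Search Stalls.** Informally, the 1-ply action takes an early lead and receives almost all simulations. Play inside its subtree then improves, which widens the lead. A rival is evaluated with about $\ln n$ simulations against the leader's $n$, so it can catch up only after the leader stops improving. In our example, each further exponential in the budget corrects three more levels of the tree. Each correction keeps the higher levels committed to the wrong action.

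**Paper Organisation.** Section 2 fixes the setting and Section 3 collects basic estimates. Sections 4 and 5 prove the two theorems, and Section 6 transfers them to the learning agent. Section 7 covers related work and limitations.

## 2 The Planning Setting

**Environments.** Fix a finite MDP with at least two actions and rewards $r(s,a)\in[0,1]$. Let $V_j(s)$ and $Q_j(s,a)$ be the $j$-step values of the uniformly random policy. Write $A_j=Q_j-V_j$ for the advantage.

**Definition 1.** The MDP is *regular* if the following hold.

1. The uniformly random policy induces an irreducible aperiodic chain.
2. For some $\Delta\in(0,1]$, all $j\ge1$ and all $s$, an action $\sigma_j(s)$ satisfies $Q_j(s,\sigma_j(s))\ge Q_j(s,a)+\Delta$ for every other action $a$.

We call $\sigma_j(s)$ the *1-ply action*.

By the first condition, $A_j$ and the differences $V_j(s)-V_j(s')$ converge geometrically, and so are bounded. The second condition then holds for almost every reward function. Indeed, adding $t$ to $r(s,a)$ and subtracting it from $r(s,b)$ shifts $Q_j(s,a)-Q_j(s,b)$ by $2t$. Ties, at finite $j$ or in the limit, therefore form a null set.

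**Definition 2.** In the environment $\mu_L$, each percept consists of the reward, the new state, and $L$ fresh independent bits that equal $1$ with probability $0.49$.

Put $N=0.51^{-L}$. Since $\ln0.49/\ln0.51<1.06$, for large $L$ every possible next percept $x$ has probability
$$2N^{-1.07}\le p_x\le N^{-1}.$$

**The ρUCT Algorithm.** We use Algorithms 1–4 of [1] with $\rho=\mu_L$, reward range $[0,1]$ and exploration constant $C>0$. Nodes are histories, and the *height* of a node is its remaining horizon.

A chance node draws a percept and passes the simulation to the corresponding child. A decision node of height $j\ge1$ performs a uniform rollout on its first visit. On later visits it *selects* an action. It takes an untried action at random if there is one. Otherwise, after $n$ visits, it maximises the index
$$X_a(T_a(n))+Cj\sqrt{\ln n/T_a(n)}.$$
Here $T_a(n)$ counts the selections of $a$, and $X_a(k)$ is the mean of the first $k$ returns of $a$. We call the second term the *bonus*. The root recommends the action with the largest mean return.

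**Notation.** Give every node its own independent randomness. The mean return $X_u(k)$ of a node $u$ after $k$ visits is then defined for all $k$ and depends only on the subtree of $u$. "Time $n$" at a node means after $n$ visits to it. At a given decision node we abbreviate to $V,Q_a,A_a,\sigma$. For a chance node $u$, we write $Q_u$ for its rollout value.

The letter $K$ denotes constants that depend only on the MDP and $C$. We take $L$ large, and $o(1)$ tends to zero as $L\to\infty$, uniformly in heights and counts. A family of events indexed by nodes is *rare* if, for every fixed $t$, its probability at height $j$ is at most $o(1)j^{-t}$.

At height $j$, set
$$\gamma=\frac{\Delta}{40},\qquad \nu(k)=\frac{Cj}{20}\sqrt{\frac{\ln(kL)}{k}},\qquad \kappa(n)=\Big(\frac{Cj}{\gamma}\Big)^2\ln n+L.$$
Then $Q_\sigma\ge V+20\gamma$. At any time $n\ge L$, an action with count $k$ has bonus at least $10\nu(k)$. Its bonus is at most $\gamma$ if $k\ge\kappa(n)$.

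**Definition 3.** A decision node is *committed* at time $n$ if $T_a(n)\le\kappa(n)+1$ for every $a\ne\sigma$.

## 3 Basic Estimates

**Action Selection.** The first lemma is deterministic.

**Lemma 1.** *Let $v$ be a decision node of height $j\ge1$.*

*(a) Suppose $v$ is committed at time $n$, and every $a\ne\sigma$ with $T_a\ge\kappa(n)$ satisfies*
$$X_a(T_a)+\gamma<X_\sigma(T_\sigma)+\nu(T_\sigma).$$
*Then $v$ is committed at time $n+1$. In particular, $v$ is committed at time $n$ if the counts reached so far satisfy $X_\sigma(k)\ge Q_\sigma-\gamma-\nu(k)$ and, for $a\ne\sigma$ and $k\le\kappa(n)+1$, $X_a(k)\le Q_a+\gamma+\nu(k)$.*

*(b) If $X_b(k)\ge x$ for all $k\ge T_b(n_0)\ge1$, then for $n\ge n_0$,*
$$X_v(n)\ge x-j\,\frac{n_0-T_b(n_0)}{n}-Kj\sqrt{\ln n/n}.$$

*(c) Every action has $T_a(n)\ge(\ln n)/K$ for $n\ge K$.*

*Proof.* (a) Such an action has a smaller index than $\sigma$, so it is not selected. The last statement follows by induction on time, since $Q_\sigma-Q_a\ge40\gamma$.

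(b) Assume $x\ge0$. Consider an action $a$ selected between times $n_0$ and $n$. Just before its last selection, its index was at least $x$. Its total return is therefore at least $(T_a(n)-1)x-Cj\sqrt{n\ln n}$. The total return of $b$ is at least $T_b(n)x$. At most $n_0-T_b(n_0)$ other visits remain, and $x\le j$.

(c) Between times $n/2$ and $n$, some action is selected with count at least $n/K$. For $n\ge K$ its index is at most $2j$. All bonuses are then at most $2j$, which gives the claim. ∎

**Sampling.** Let $u$ be a chance node of height $j$. Let $Z_u(k)$ count the selections made below $u$ in its first $k$ simulations, and let $G_u(k)$ be the sum of their advantages. Telescoping each return gives
$$kX_u(k)=kQ_u+G_u(k)+W_u(k).\tag{1}$$
The term $W_u(k)$ is a martingale with at most $2jk$ increments, each bounded by $K$. These increments are the transition terms $r+V_{i-1}(s')-Q_i(s,a)$ and the advantages of rollout actions.

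Suppose a chance node has had at most $t$ visits. A selection $d$ percepts below it requires repeating the first $d$ noise words of an earlier simulation. The number $D$ of selections below it in the next simulation thus satisfies
$$\Pr(D\ge d\mid\text{past})\le tN^{-d}.\tag{2}$$
Define $\phi(t)=\min\{\log_Nt+2,\ 3t/N\}$.

**Lemma 2.** *Let $u$ be a chance node of height $j$.*

*(a) Except with probability $e^{-y}$, $Z_u(k)\le k\phi(k)+y$ for all $k$. Except with the same probability, for all $k$, the first $k$ simulations make at most $5k+y$ visits to chance nodes with fewer than $N^2$ earlier visits.*

*(b) Outside a rare event, $|X_u(k)-Q_u|\le K\phi(k)+\nu(k)$ for all $k$.*

*(c) Outside a rare event, for all $k\ge j^{10}N^{1.1}$, the counts $T_x$ of the possible percepts satisfy $T_x\ge kN^{-1.07}$, and*
$$\Big|X_u(k)-\sum_xp_x\big(r+X_{ux}(T_x)\big)\Big|\le o(1)/j^2.$$

*(d) For $k\ge1$ and $z\ge2$, a random percept $x$ has $kp_x\in[1/z,z]$ with probability at most $K\ln z/\sqrt L$.*

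*Proof.* (a) By (2),
$$\mathbb E[e^D\mid\text{past}]\le1+\sum_{d\ge1}e^d\min(1,tN^{-d})\le e^{\phi(t)}.$$
Apply Ville's maximal inequality to the resulting exponential supermartingale. For the second statement, use the same bound from the first such node on each simulation.

(b) Apply the maximal Azuma inequality on each block $2^i\le k<2^{i+1}$. This gives $|W_u(k)|\le k\nu(k)/2$ for all $k$, except with probability $\sum_i2(2^iL)^{-j/K}$. Now use (1), the bound $|G_u|\le KZ_u$, and (a) with $y=j\sqrt{\ln L}/K$.

(c) Chernoff's bound, summed over $x$ and $k$, gives $|T_x/(kp_x)-1|\le j^{-3}N^{-0.01}$. The failure probability is at most $Kj^6N^3\exp(-j^4N^{0.01}/2)$.

(d) Given the new state, $\ln p_x$ is an affine function of a $\mathrm{Binomial}(L,0.49)$ variable, with constant nonzero slope. The point probabilities of that variable are at most $K/\sqrt L$. ∎

We also use Chernoff's bound in the form
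$$\Pr(T_x\ge2k/N+y)\le e^{-y}.\tag{3}$$

**Propagation of Errors.** A large tree contains many nodes at which these estimates fail. The next lemma shows that averaging over percepts stops such failures from spreading upwards.

**Lemma 3.** *Suppose each decision node $v$ of height $j$ carries a variable $\lambda_v\in[0,Kj]$ determined by its subtree. Put $\bar\lambda=\max_a\sum_xp_x\lambda_{vax}$. Suppose that, for a constant $\tau>0$ and outside a rare event,*
$$\lambda_v\le K\bar\lambda\,\mathbf 1[\bar\lambda>\tau/j^2].$$
*Then the event $\bar\lambda>\tau/j^2$ is rare.*

*Proof.* Let $z_j$ be the largest value of $\mathbb E\lambda_v^2$ at height $j$, so $z_0=0$. Fix $t\ge4$ and $0<\delta\le2^{-t}\tau^2/4$. We show by induction that $z_j\le\delta j^{-t}$ for all $j\ge1$ once $L$ is large.

The inductive hypothesis gives $z_{j-1}\le2^t\delta j^{-t}$. Each average $\sum_xp_x\lambda_{vax}$ therefore has mean at most $\tau/(2j^2)$. By independence, its variance is at most $z_{j-1}/N$. Whenever it exceeds $\tau/j^2$, it is at most twice its deviation from its mean. Hence
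$$z_j\le Kz_{j-1}/N+Kj^2\cdot o(1)j^{-t-2}\le\delta j^{-t}.$$
Markov's inequality now gives $\Pr(\bar\lambda>\tau/j^2)\le K2^t\delta j^{4-t}/\tau^2$. Since $t$ is arbitrary and $\delta$ arbitrarily small, the event is rare. ∎

## 4 Commitment to the 1-ply Action

**The Early Phase.** We first show that the initial competition between actions is decided by their rollout values. Put
$$M_j=\sqrt N\,j^2\ln(jN),\qquad\Theta_j=(jN)^{15}.$$

**Proposition 1.** *Outside a rare event, a chance node $u$ of height $j$ satisfies*
$$X_u(k)\ge Q_u-\gamma-\nu(k)\quad\text{for }k\le\Theta_j,\tag{4}$$
$$X_u(k)\le Q_u+\gamma+\nu(k)\quad\text{for }k\le M_j.\tag{5}$$

*Proof for $j\le L^3$.* Here $M_j\le N^{0.8}$ and $\Theta_j\le N^{16}$. Lemma 2(b) gives both inequalities for $k\le N^{0.8}$. Put $\theta=L^{10}$. We prove two statements together by induction on height.

- **(A)** Except with probability $\exp(-N^{0.1})$, $X_u(k)\ge Q_u-\gamma$ for all $N^{0.8}\le k\le N^{16}$.
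- **(B)** A decision node $v$ has $\mathbb EX_v(n)\ge V$ for $\theta\le n\le N^{16}$.

Statement (B) is trivial at height zero. Assume it at height $j-1$, and fix $k$ in the range of (A).

The percept counts at $u$ are independent of the subtrees of its children. A child with count $1$, or with count at least $\theta$, has expected estimate at least its rollout value. For counts in between, (2) bounds the shortfall by $K$.

A given draw falls on a percept with $1<T_x<\theta$ with probability $o(1)$. To see this, apply Lemma 2(d) with $z=\theta^2$. If $kp_x<1/z$, a repeat is unlikely, and if $kp_x>z$, a count below $\theta$ is unlikely. Thus $\mathbb EX_u(k)\ge Q_u-o(1)$.

Changing one draw changes $\mathbb E[kX_u(k)\mid\text{draws}]$ by at most $j$. By McDiarmid's inequality, this quantity is within $\gamma k/3$ of its mean, except with probability $2\exp(-k/(Kj^2))$. By (3), all counts are at most $k/\sqrt N$, except with probability $N^2\exp(-N^{0.3}/2)$. Given such counts, Hoeffding's inequality over the independent children bounds the probability of a further deviation $\gamma k/3$ by $2\exp(-\sqrt N/(Kj^2))$. A union bound over $k$ proves (A).

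By (A) and Lemmas 2(b) and 1(a), a decision node of height $j$ is committed up to time $N^{16}$, except with probability $o(1)/j$. On the same event, for $\theta\le n\le N^{16}$,
$$X_v(n)\ge Q_\sigma-\gamma-\nu(n/2)-Kj\kappa(n)/n\ge V+18\gamma.$$
Returns lie in $[0,j]$, so (B) follows. ∎

*Proof for $j>L^3$.* Run $\Theta_j$ simulations from $u$. Each simulation opens at most one chance node, and the subtree of that node is fresh when it is opened. Let $\psi\in(0,1)$ be a constant chosen below.

*Step 1: a good event.* We claim that outside a rare event, all nodes reached have height at least $j/2$, and every opened chance node $w$ satisfies the following for all $k\le\Theta_j$.

- **(E1)** $|W_w(k)|\le j^{3/4}\sqrt k$.
- **(E2)** $Z_w(k)\le Kk\ln j+\sqrt j$.
- **(E3)** No percept occurs more than $2k/N+\sqrt j$ times in the first $k$ draws at $w$.
- **(E4)** At most $6\psi k+2\sqrt j$ decision nodes below $w$ are visited twice or more in its first $k$ simulations.

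The height condition follows from (2). Since $\ln\Theta_j\le Kj^{1/3}$, it suffices to bound the failure probability for each $w$ and $k$ by $KN^2e^{-\sqrt j/K}$. For (E1)–(E3), this follows from Azuma's inequality, Lemma 2(a) and (3), respectively.

For (E4), let $S(k)$ count the percepts seen at least twice in the first $k$ draws at a chance node. By Lemma 2(d) with $z=L$,
$$\mathbb ES(k)\le\sum_x\min\{1,(kp_x)^2\}=k\sum_xp_x\min\{kp_x,1/(kp_x)\}=o(1)k.$$
Multinomial counts are negatively associated [11]: for nonnegative nondecreasing $f_x$, we have $\mathbb E\prod f_x(T_x)\le\prod\mathbb Ef_x(T_x)$. Hence $\mathbb Ee^{3S(k)/\psi}\le e^k$ for large $L$. The variable $\zeta=\sup_{k\ge0}(S(k)-\psi k)$ therefore satisfies
$$\mathbb Ee^{3\zeta/\psi}\le\sum_{k\ge0}e^{-2k}\le2.$$

Reveal each chance node's entire percept stream when it is opened. The first $k$ simulations from $w$ open at most $k$ chance nodes. By Markov's inequality, their values of $\zeta$ sum to at most $\psi k+\sqrt j$, except with probability $e^{-\sqrt j}$.

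There are at most $N^{1.07}$ percepts, so a chance node with count $k'$ has $S(k')\le\zeta+\psi\min(k',N^2)$. By Lemma 2(a), these minima sum to at most $5k+\sqrt j$, except with probability $e^{-\sqrt j}$. This proves (E4).

*Step 2: induction on the count.* Choose a constant $\eta\in(0,\gamma]$ such that distinct limiting advantages at a state differ by more than $3\eta$. On the good event, we prove for every opened $w$ and every count $k$ it reaches that
$$G_w(k)\ge-\eta k-j^{3/4},\qquad\text{and}\qquad G_w(k)\le\eta k+j^{3/4}\ \text{ if }k\le M_j.\tag{6}$$
By (1) and (E1), these inequalities bound the corresponding sides of $X_w(k)-Q_w$ by $\eta+2j^{3/4}/\sqrt k$. This is at most $\gamma+\nu(k)$ at all heights in $[j/2,j]$, so (6) proves the proposition.

Assume (6) for counts below $k$. Then $G_w(k)$ is the sum, over decision nodes below $w$ with count $n\ge2$, of
$$g=\sum_aT_aA_a=\frac1{|\mathcal A|}\sum_{\{a,b\}}(T_a-T_b)(A_a-A_b),$$
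where $\mathcal A$ is the action set. The children of such a node have counts below $k$, so (6) applies to them.

If $n>M_j$, the node is committed by Lemma 1(a), and $\kappa(n)\le Kn/\sqrt N$. Thus $g\ge0$.

Suppose $n\le M_j$ and $T_a\ge T_b+2$. Just before the last selection of $a$, at a time $n'\ge3$, the counts were $k_a=T_a-1$ and $1\le k_b\le T_b$. Let $B\ge(Cj/2)\sqrt{\ln n'}$ be the numerator of the bonus at that time. Comparing indices gives
$$A_b-\eta+\frac{B-2j^{3/4}}{\sqrt{k_b}}\le A_a+\eta+\frac{B+2j^{3/4}}{\sqrt{k_a}}.$$
Rearrange this as $\sqrt{k_a/k_b}\le1+y$, which implies $k_a-k_b\le2yk_a$. We obtain, for all pairs,
$$T_a-T_b\le1+Kn\Big(j^{-1/4}+(A_a-A_b+2\eta)^+\frac{\sqrt{n/\ln n}}{j}\Big).$$
By geometric convergence, $A_a<A_b$ implies either $A_a\le A_b-2\eta$ or $A_b-A_a\le1/j$. Consequently
$$-K(1+nj^{-1/4})\le g\le K\Big(1+nj^{-1/4}+\frac{n\sqrt{n/\ln n}}{j}\Big).\tag{7}$$

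The counts $n$ sum to at most $2Z_w(k)$. By (E2) and (E4), the terms $K(1+nj^{-1/4})$ therefore sum to at most $(K\psi+o(1))k+K\sqrt j$.

For the upper bound, suppose $k\le M_j$. When $n\le j$, the last term of (7) is dominated by the preceding one. When $n>j$ and the node is $d\ge1$ percepts below $w$, (E3) gives $n\le k(3/N)^d$. Counts at each depth sum to at most $k$, so these last terms contribute at most
$$Kk\sqrt L\,N^{1/4}\sum_{d\ge1}(3/N)^{d/2}=o(1)k.$$
The constants $K$ in this step do not depend on $\psi$. Taking $\psi$ small and then $L$ large proves (6). ∎

**Persistence.** Next we show that the leader's estimate improves quickly enough to preserve its lead. Define
$$\ell_j(n)=\gamma\min\Big\{j,\ \tfrac12\big(\log_N(n/\Theta_j)\big)^+\Big\},\qquad F_j=\lfloor\exp(N^{cj})\rfloor,$$
with $\ell_0=0$. Here $c>0$ is a small constant depending on the MDP and $C$.

**Proposition 2.** *Outside a rare event, a decision node of height $j$ is committed at every time $n\le F_j$. At these times, once all actions have been tried,*
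$$X_\sigma(T_\sigma)\ge Q_\sigma+\ell_j(T_\sigma)-3\gamma-\nu(T_\sigma),\tag{8}$$
$$X_a(T_a)\le Q_a+\ell_j(T_\sigma)+\gamma+\nu(T_a)\qquad(a\ne\sigma).\tag{9}$$

*Proof.* Put $\lambda_v=0$ at height zero, and otherwise
$$\lambda_v=\sup_{n\ge(jN)^5}\big(V+\ell_j(n)-X_v(n)\big)^+.$$
Exclude the rare events of Lemma 2 and Proposition 1 at the children of $v$. Then for all $a$ and $k$,
$$X_a(k)\ge Q_a+\ell_j(k)-2\gamma-\bar\lambda-\nu(k).\tag{10}$$
For $k\le\Theta_j$ this follows from (4). For larger $k$, use Lemma 2(c) and $\ell_{j-1}(k/N^2)\ge\ell_j(k)-\gamma$.

Suppose first that $\bar\lambda\le\gamma$, so (8) holds. Assume $v$ is committed at a time $n\le F_j$. We verify (9), after which Lemma 1(a) advances the induction.

If $\ln n\le N^{1/4}\ln(jN)$, then $T_a\le M_j$ and (5) applies. Otherwise $T_\sigma\ge n/2$, and
$$\phi(T_a)\le3+2\log_Nj+\log_N\ln n,\qquad \ell_j(T_\sigma)\ge\gamma\min\{j,\tfrac14\log_Nn\}.$$
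The bound on $\phi(T_a)$ is $o(1)\log_Nn$. It is also at most $3+2\ln j+cj$, and the present case requires $j\ge1/(4c)$. For small $c$, we thus have $K\phi(T_a)\le\ell_j(T_\sigma)$. Lemma 2(b) gives (9).

Now take any $n\ge(jN)^5$ and set $n_0=\min(n,F_j)$. Since $F_j\ge2\Theta_jN^{2j}$, we have $\ell_j(n_0/2)\ge\ell_j(n)-\gamma$. Commitment at $n_0$, together with (10) and Lemma 1(b), yields
$$X_v(n)\ge Q_\sigma+\ell_j(n)-4\gamma-o(1)\ge V+\ell_j(n).$$
So $\bar\lambda\le\gamma$ implies $\lambda_v=0$.

For arbitrary $\bar\lambda$, average (10) with weights $T_a/n$. We have $Q_a\ge V-K$ and $T_a\nu(T_a)\le n\nu(n)$. Also
$$T_a\big(\ell_j(n)-\ell_j(T_a)\big)\le T_a\ln(n/T_a)\le n.$$
It follows that $\lambda_v\le K+\bar\lambda$. Lemma 3 applies with $\tau=\gamma$, and shows that $\bar\lambda>\gamma$ is rare. ∎

**Theorem 1.** *For every regular MDP and every $C>0$, there are $c'>0$ and $L_0$ with the following property. Fix $L\ge L_0$, and run ρUCT with uniform rollouts on $\mu_L$ from any state $s$, with a sufficiently large horizon $m$. With probability at least $1-1/m$, it recommends $\sigma_m(s)$ after every number $n$ of simulations with*
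$$m^3\le n\le\exp\exp(c'Lm).$$

*Proof.* Apply Propositions 1 and 2 at the root, and let $m^3\le n\le F_m$. For large $m$, commitment gives $T_\sigma\ge n/2$ and $\nu(T_\sigma)\le\gamma$. Fix $a\ne\sigma$. If $\nu(T_a)\le\gamma$, then (8) and (9) give $X_\sigma(T_\sigma)>X_a(T_a)$.

Otherwise $T_a\le M_m$, since $\nu(M_m)=o(1)$. At the last selection of $\sigma$, (4) shows that the index of $a$ was at least $Q_a-\gamma+9\nu(T_a)$. The bonus of $\sigma$ was at most $\gamma$, and that selection changed its mean by at most $m/T_\sigma\le\gamma$. Hence, by (5),
$$X_\sigma(T_\sigma)\ge Q_a-3\gamma+9\nu(T_a)>Q_a+\gamma+\nu(T_a)\ge X_a(T_a).$$
Take $c'=c\ln(1/0.51)$. ∎

## 5 A Tower in a Two-State Environment

**The Environment.** There are two states, $\mathsf H$ and $\mathsf I$, and three actions. Each reward is one minus the cost shown below, where $\varepsilon=1/100$.

| State | Action | Cost | Probability that the next state is $\mathsf H$ |
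|---|---|---|---|
| $\mathsf H$ | go | $0$ | $7/8$ |
| $\mathsf H$ | rest | $\varepsilon$ | $0$ |
| $\mathsf H$ | slip | $1$ | $1$ |
| $\mathsf I$ | go | $0$ | $1/2$ |
| $\mathsf I$ | rest or slip | $1/4$ | $1/2$ |

The action *go* is uniquely optimal everywhere. With horizon one, ρUCT finds it in four simulations.

Under random play, $\delta_j=V_j(\mathsf I)-V_j(\mathsf H)$ satisfies $\delta_j=0.17+\delta_{j-1}/8$. In state $\mathsf H$ at heights $j\ge2$, the 1-ply action is therefore *rest*, with a lead of $\frac78\delta_{j-1}-\varepsilon>\varepsilon$. Everywhere else it is *go*. The MDP is regular with $\Delta=\varepsilon$, so $\varepsilon=40\gamma$.

Write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=\exp(\mathrm{tow}(i))$.

**Theorem 2.** *For every $C>0$ and every sufficiently large fixed $L$, there is a constant $d_0$ with the following property. Run ρUCT with uniform rollouts on this $\mu_L$ from $\mathsf H$, with a sufficiently large horizon $m$. With probability at least $1-1/m$:*

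1. *it recommends rest for all $m^3\le n\le\mathrm{tow}(\lfloor m/3\rfloor-d_0)$;*
2. *it recommends go for all $n\ge\mathrm{tow}(\lfloor m/3\rfloor+d_0)$.*

The remainder of this section gives the proof. We work with mean costs, writing $Y=j-X$ at height $j$.

**Partially Corrected Policies.** For $J\ge1$, consider the policy that rests in $\mathsf H$ at heights above $J$ and otherwise plays *go*. Let $\Phi^J_j(s)$ and $\Phi^J_j(s,a)$ be its expected state and action costs. They are nonincreasing in $J$ and differ by at most $2$. Also $\Phi^J_j(s)\le\varepsilon j$.

Let $h_t$ be the probability of being in $\mathsf H$ after $t$ steps, starting there and always resting there. Then $h_0=1$ and $h_{t+1}=(1-h_t)/2$. Thus $h_1=0$, $h_2=1/2$, and $h_t\in[1/4,1/2]$ for $t\ge2$. Put
$$U(d)=\sum_{t<d}h_t,\qquad\tilde U(d)=\tfrac78U(d-1)+\tfrac18\big(U(d)-1\big).$$
For $d=j-J\ge1$,
$$\Phi^J_j(\mathsf H,\text{rest})=\varepsilon U(d),\qquad\Phi^J_j(\mathsf H,\text{go})=\varepsilon\tilde U(d),$$
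and *slip* costs more than both. Direct calculation gives
$$\tilde U(d)\le\tfrac{15}{16}\quad(1\le d\le3),\tag{11}$$
$$\tilde U(d+2)=U(d)+h_d-\tfrac18(1-h_{d+1})\ge U(d)+\tfrac18\quad(d\ge2).\tag{12}$$
Inequality (11) lets a node within three levels of the corrected region discover *go*. Inequality (12) keeps higher nodes resting, provided the leader has corrected two more levels than its rivals.

**Time Scales.** We will show that height $J$ is corrected between times $t_J^-$ and $t_J^+$, defined as follows. Set $t_1^\pm=1$ and
$$t_J^-=\exp(N^{J-1.25}),\qquad t_J^+=\exp(N^{J-0.6})\qquad(J=2,3,4),$$
$$t_{J+3}^-=\exp\big(\sqrt{t_J^-}\big),\qquad t_{J+3}^+=\exp\big((t_J^+)^2\big)\qquad(J\ge2).$$
For large $L$, induction gives
$$t_J^-\le t_J^+,\qquad(t_J^+)^{10}\le t_{J+1}^-.\tag{13}$$
Both $t_m^-$ and $t_m^+$ are towers of height $m/3+O(1)$. Indeed, each step of the recursion at least exponentiates $\sqrt{t^-}/4$ and at most exponentiates $3(t^+)^2$.

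Finally, define
$$J(n)=\max\{J:t_J^-\le n\},\qquad k_j=(j!)^{10}N^{1.1(j-1)},$$
$$n_j=k_{j+1}N^{-1.07}=k_j(j+1)^{10}N^{0.03}.$$

**The Invariant.** For a decision node $v$ with state $s$ and height $j$, let $e_v\in[0,j]$ be the least nonnegative number such that
$$Y_v(n)\le\Phi^J_j(s)+e_v\quad\text{whenever }J\ge1,\ n\ge n_jt_J^+,\tag{14}$$
$$Y_v(n)\ge\Phi^{J(n)}_j(s)-e_v\quad\text{whenever }n\ge j^{10}\sqrt N.\tag{15}$$
Let $\bar e$ be $\max_a\sum_xp_xe_{vax}$ plus the error term $o(1)/j^2$ of Lemma 2(c).

**Lemma 4.** *Outside a rare event, each action $a$ at $v$ satisfies*
$$Y_a(k)\le\Phi^J_j(s,a)+\bar e\quad\text{for }k\ge k_jt_J^+,\tag{16}$$
$$Y_a(k)\ge\Phi^{J(k)}_j(s,a)-\bar e\quad\text{for }k\ge jL.\tag{17}$$
*If $j\ge2$, it also satisfies*
$$Y_a(k)\ge\mathrm{cost}(s,a)+j/40\quad\text{for }jL\le k\le j^{10}N^{\min(j,5)-1.2}.\tag{18}$$

*Proof.* Consider any simulation up to the upper limit in (18). By (2), each of its last $\lceil j/5\rceil$ actions is a rollout action with conditional probability $1-o(1)$. A rollout action has expected cost at least $1/6$ in either state. The conditional expected cost is thus at least $\mathrm{cost}(s,a)+(1-o(1))j/30$. Azuma's inequality gives (18), except with probability $\sum_{k\ge jL}e^{-k/K}$.

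Inequality (16) is trivial for $j=1$. For $j\ge2$, it follows from Lemma 2(c) and (14) at the children.

For $j\le2$, the quantity $\Phi^J_j(s,a)$ is just the immediate cost, so (17) is trivial. For $j\ge3$, (17) follows from (18) when $k\le j^{10}N^{1.6}$. For larger $k$, it follows from Lemma 2(c), (15), and $J(T_x)\le J(k)$. ∎

**Lemma 5.** *Outside a rare event, the following hold whenever $j\ge2$ and $\bar e\le\gamma$.*

*(a) The node is committed at all times $n\le t_j^-$. If $F_j\le n\le t_j^-$, every $a\ne\sigma$ with $T_a\ge jL$ satisfies $Y_a(T_a)>Y_\sigma(T_\sigma)+\gamma$.*

*(b) In state $\mathsf H$, at all times $n\ge t_j^+$, the mean cost of go is more than $\gamma$ below that of each other action.*

*Proof.* (a) Proposition 2 gives commitment up to $F_j$. Suppose the node is committed at a time $n\in[F_j,t_j^-]$. For large $L$ we then have
$$T_\sigma\ge n/2\ge k_j\sqrt n,\qquad jL\le\kappa(n),\qquad\kappa(n)+1\le(\ln n)^{3/2}.$$
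It suffices to prove the stated comparison, since Lemma 1(a) then advances the induction.

Suppose first that $\ln n\le N^{\min(j,5)-1.25}$. Then (18) gives $Y_a\ge j/40$, while (16) with $J=1$ gives $Y_\sigma\le j/100+\gamma$. This proves the comparison, and covers the whole range when $j\le4$.

Otherwise $j\ge5$ and $\ln n>N^{3.75}$. Put $J=J(T_a)$. Then
$$t_J^-\le(\ln n)^{3/2}\le(t_{j-3}^-)^{3/4},$$
so $J\le j-4$. We also have $t_{J+2}^+\le\sqrt n$. For $J\le2$, this holds because $\ln t_4^+=N^{3.4}$. For $J\ge3$, (13) gives
$$\ln t_{J+2}^+=(t_{J-1}^+)^2\le(t_J^-)^{1/5}\le(\ln n)^{0.3}.$$
Thus (16) applies to $\sigma$ with $J+2$, and (17) applies to $a$ with $J$. In state $\mathsf H$, put $d=j-J-2\ge2$. By (12),
$$Y_a-Y_\sigma\ge\varepsilon\big(\tilde U(d+2)-U(d)\big)-2\gamma\ge3\gamma.$$
In state $\mathsf I$, the difference is at least $1/4-2\gamma$.

(b) Put $J=\max(1,j-3)$. By Lemma 1(c), *go* has been selected at least $(\ln t_j^+)/K\ge k_jt_J^+$ times. By (16) and (11), its mean cost is at most $15\varepsilon/16+\gamma=\varepsilon-1.5\gamma$. Every return of another action costs at least $\varepsilon$. ∎

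**Lemma 6.** *The event $\bar e>\gamma$ is rare.*

*Proof.* Exclude the rare events above. We first show that
$$\bar e\le\gamma\quad\Longrightarrow\quad e_v\le\bar e+o(1)/j^2.\tag{19}$$
For $j=1$, *go* has cost zero, and Lemma 1(b) with starting time $4$ suffices. Let $j\ge2$.

The bound (15) is trivial for $n\ge t_j^-$. For smaller $n$, the node is committed and $\Phi^{J(n)}_j(s,\sigma)=\Phi^{J(n)}_j(s)$. So (17) gives (15) with error $\bar e+Kj\kappa(n)/n$, as required.

For (14), it suffices to treat $J\le j$. Put $n'=\lceil2k_jt_J^+\rceil$. Suppose some action $b$ with $\Phi^J_j(s,b)=\Phi^J_j(s)$ has $T_b(n')\ge k_jt_J^+$. Then (16) and Lemma 1(b) give (14) with error
$$\bar e+jn'/n+Kj\sqrt{\ln n/n}=\bar e+o(1)/j^2.$$
There are three cases.

- If $J<j$, then $n'\le t_j^-$ by (13). Commitment lets us take $b=\sigma$.
- If $J=j$ and $s=\mathsf I$, the bound for $J=j-1$ already suffices, since $\Phi^{j-1}_j(\mathsf I)=0$.
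- If $J=j$ and $s=\mathsf H$, take $b=\text{go}$. By Lemma 5(b), after time $t_j^+$ another action is selected only while its count is below $\kappa$. Hence $T_{\text{go}}(n')\ge n'-\lceil t_j^+\rceil-2(\kappa(n')+1)\ge k_jt_j^+$.

This proves (19).

Without any assumption on $\bar e$, we still have $e_v\le\bar e+3$. Indeed, in the ranges of (14) and (15), the first rollout and the actions with counts below the thresholds of (16) and (17) have total weight $o(1)/j$. Every other action satisfies the desired bound with error $\bar e+2$.

Now put $\beta_j=\sum_{i=1}^j\gamma/(4i^2)<0.42\gamma$ and $\lambda_v=(e_v-\beta_j)^+$. Then $\bar e\le\beta_{j-1}+\bar\lambda+o(1)/j^2$. If $\bar\lambda\le\gamma/2$, (19) gives
$$\lambda_v\le\big(\bar\lambda-\gamma/(8j^2)\big)^+.$$
Otherwise $\lambda_v\le4+\bar\lambda\le K\bar\lambda$. Lemma 3 with $\tau=\gamma/8$ completes the proof. ∎

*Proof of Theorem 2.* By Lemma 6, the conclusions of Lemma 5 hold at the root outside a rare event. The proof of Theorem 1 covers $m^3\le n\le F_m$. For $F_m\le n\le t_m^-$, every action has count at least $mL$ by Lemma 1(c), so Lemma 5(a) shows that *rest* is recommended. Lemma 5(b) shows that *go* is recommended for $n\ge t_m^+$. Both thresholds are towers of height $m/3+O(1)$. ∎

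## 6 Consequences for the Full Agent

The lower bounds persist when the model is learnt.

**Corollary 1.** *Fix $\mu_L$, $m$ and a budget $n$ as in Theorem 1 or part 1 of Theorem 2. Run MC-AIXI(FAC-CTW) with a fresh search tree in each cycle, a constant positive rate of uniform exploration, and a context covering the last percept and action. Then the long-run expected fraction of cycles in which the search departs from the 1-ply action is at most $1/m$. For Theorem 2, only departures in state $\mathsf H$ are counted.*

*Proof.* Let $\Upsilon$ be the FAC-CTW mixture. The environment is a product of prediction suffix trees. The redundancy bounds used in Lemma 3 and Theorem 2 of [1] therefore give $\ln(\mu_L/\Upsilon)\le O(\log b)$ on every possible history of $b$ cycles.

By the chain rule and Pinsker's inequality, the expected one-step total variation error, averaged over cycles, tends to zero. Every possible continuation of at most $m$ cycles has probability bounded below, because the agent explores at a constant rate. The same convergence thus holds for the largest error over these continuations.

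One search draws at most $nm$ percepts. It can therefore be coupled to a search in $\mu_L$, with a disagreement probability whose average over cycles tends to zero. ∎

## 7 Discussion

**Related Work.** UCT is due to Kocsis and Szepesvári [2], and the index comparisons in Lemma 1 follow the usual analysis of UCB [3]. Veness et al. [1] introduced ρUCT and compared it with the rollout method of Bertsekas and Castañon [10].

The closest lower bound is that of Coquelin and Munos [4], whose proof was repaired by Orseau and Munos [5]. The idea of iterating UCT's logarithmic exploration to obtain a tower is theirs. Their $D$-chain is deterministic, has $\Theta(D)$ states, and hides its best reward at depth $D$. Their tower has height $D-O(\log D)$, so its leading constant is larger than ours. Theorem 2 instead uses one stationary stochastic environment, in which the optimal action has the best immediate reward, and determines the height up to an additive constant. Theorem 1 covers almost every reward function on any MDP that mixes under random play, and identifies the action on which the search stalls.

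Shah, Xie and Xu [6] pointed out a gap in the original rate analysis of UCT and studied polynomial bonuses. Our proofs do not use that rate analysis. Ramanujan, Sabharwal and Selman [7] showed, for a simplified algorithm, that mean backups make early mistakes costly to undo. Nguyen and Ramanujan [8] proved a lookahead pathology in games when the exploration constant grows with the budget.

Tree search is also known to degenerate when percepts never repeat [9]. For a fixed finite percept space, that effect disappears once the budget is large. Our bounds extend far beyond the budget needed to enumerate every history of length $m$.

**Limitations.** The results are asymptotic. Our proof needs a large number of noise bits, and it uses their bias in Lemma 2(d). We do not claim that the theorems explain the experiments of [1].

The analysis concerns ρUCT as specified in [1], with history nodes, mean backups, uniform rollouts and a logarithmic bonus scaled by the remaining horizon. It does not cover planners that merge histories with the same state. Nor do we know whether a tower bound holds for every regular MDP whose 1-ply policy is suboptimal.

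## 8 Conclusion

In a regular MDP with enough irrelevant biased noise, ρUCT at large horizons repeats the decision of 1-ply rollout planning for doubly exponentially many simulations. In one two-state environment, it does so for a tower of height $m/3+O(1)$. Its consistency therefore cannot be strengthened to any guarantee that is elementary in the horizon, even with constants that depend arbitrarily on the environment.
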